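\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,algpseudocode,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\lu}{\overline{\lambda}}
\newcommand{\ld}{\underline{\lambda}}

\begin{document}
\title[One Shuffle and One Learning Rate Drop]{One Shuffle and One Learning Rate Drop: A Faster Incremental Subgradient Algorithm and the Limits of Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The incremental subgradient algorithm minimizes an average of $K$ convex Lipschitz functions by visiting them in a fixed cyclic order.
This paper asks how fast it can be made by the choice of learning rates alone, when the order is shuffled once.
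The best known bound on the expected error after $n$ passes has order $\min\{(Kn)^{-1/4},n^{-1/2}\}$.
We show that lowering the learning rate once, at a random step, gives $O(K^{-1/4}n^{-1/2})$ for $n\le2\sqrt K$ and $O(K^{-1/8}n^{-1/2})$ for all larger $n$.
We then prove three lower bounds, in high dimension, for convex combinations of the iterates.
First, if the subgradients returned at kinks may depend on the order, no choice of learning rates, and hence no line search, improves on $K^{-1/4}n^{-1/2}$.
Our first bound is optimal in this sense.
The lower bound also holds for a fixed subgradient oracle, if the learning rates of the first pass are comparable and its iterates are not used in the output.
Second, if all learning rates are within a constant factor of each other, the previously known bound is tight for the iterates after the first pass.
Finally, without the shuffle, no choice of learning rates improves on $n^{-1/2}$.
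\end{abstract}
\maketitle

\section{Introduction}
This paper studies how much the learning rates of the incremental subgradient algorithm can contribute to its speed.
The algorithm \cite{ism} minimizes an average of $K$ nonsmooth, convex functions over a closed convex set.
It visits the functions in a fixed cyclic order and takes a projected subgradient step at each visit.
It stores no past subgradients and reads the data sequentially, which suits tasks such as training a support vector machine.
Its classical error bound after $n$ passes is $O(n^{-1/2})$.
Here and in the rest of this section, the Lipschitz constant and the initial distance to a solution are normalized to one.
This bound is no better than that of $n$ full subgradient steps, although the algorithm makes $Kn$ updates.

Hishinuma and Iiduka \cite{source} replaced the prescribed learning rate by a \emph{step-range}, from which a line search selects a separate learning rate at every visit.
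They proved convergence under conditions on the ranges and observed gains in experiments.
Their convergence rates, however, concern ranges that consist of one point, and they suggested that larger ranges may give faster convergence.
Their framework leads to the question that we address: what is the best guarantee that any selection of learning rates can give to the unchanged algorithm?

We will see that the answer is $n^{-1/2}$ when the order is prescribed.
We therefore concentrate on the common practice of shuffling the data once before training.
Reference~\cite{shamir} analyzes one pass in a random order for generalized linear models.
For general convex functions, Reference~\cite{klms} proves the bound $O((Kn)^{-1/4}+K^{-1/2})$ for the average iterate with a constant learning rate.
Together with the classical bound, this gives
\begin{equation}\label{eq:old}
O\bigl(\min\{(Kn)^{-1/4},\,n^{-1/2}\}\bigr).
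\end{equation}
Reference~\cite[Theorem~4.6]{lz} obtains \eqref{eq:old} for the last iterate, up to a logarithmic factor.
When the data are reshuffled before every pass, both papers obtain the better rate $K^{-1/4}n^{-1/2}$.
Reference~\cite{klms} also proves a lower bound of order $K^{-1/4}n^{-1/2}$, for a constant learning rate and the average of the last pass.
See \cite[Section~3.4]{survey} for a recent account.
These results leave a polynomial gap for a single shuffle, and they show no benefit from it once $n\ge K$.
They also say nothing about learning rates chosen at run-time.

Our main result is that one change of the learning rate improves \eqref{eq:old} by a polynomial factor.
The proposed rule uses the upper end of a step-range until a random step, and the lower end afterward.
Theorem~\ref{thm:main} bounds its expected error by
\[
O(K^{-1/4}n^{-1/2})\quad(n\le2\sqrt K),\qquad
O(K^{-1/8}n^{-1/2})\quad(n\ge2\sqrt K).
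\]
The first bound is the one proved in \cite{klms,lz} for reshuffling.
The second shows that one shuffle remains useful after arbitrarily many passes.

We complement this result with three lower bounds.
They use unconstrained problems of high dimension, and they apply to convex combinations of the iterates.
Each holds for all admissible sequences of learning rates at once, so it covers line searches that make any number of function evaluations.

First, no learning rates guarantee an error of smaller order than $K^{-1/4}n^{-1/2}$ (Theorem~\ref{thm:all}(a)).
Here the subgradient returned at a kink may depend on the order, which Theorem~\ref{thm:main} also allows.
In this model our rule is optimal among all line searches for $n\le2\sqrt K$.
The lower bound persists for a subgradient oracle fixed before the shuffle, provided that the learning rates of the first pass are comparable and its iterates are excluded from the output (Theorem~\ref{thm:all}(b)).

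Second, if all learning rates lie in one step-range of bounded ratio, then \eqref{eq:old} cannot be improved for the iterates after the first pass, even with a fixed oracle (Theorem~\ref{thm:narrow}).
Thus, for a constant learning rate, the gap described above closes at its upper end, and a wide range of learning rates is necessary for our improvement.

Finally, for a prescribed order, no learning rates improve on $n^{-1/2}$, however large $K$ is (Theorem~\ref{thm:all}(c)).
Table~\ref{tbl:summary} collects these results.
We do not determine the optimal dependence on $K$ when $n$ is much larger than $\sqrt K$.

\begin{table}[htbp]
\caption{Worst-case error after $n$ passes, up to constant factors, under the conditions stated in the theorems}\label{tbl:summary}
\small
\begin{tabular}{llll}
\toprule
Order & Learning rates & Upper bound & Lower bound\\
\midrule
Prescribed & Arbitrary & $n^{-1/2}$ \cite{ism} & Same (Thm.~\ref{thm:all})\\
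Shuffled once & Bounded ratio & \eqref{eq:old} \cite{klms,ism} & Same (Thm.~\ref{thm:narrow})\\
Shuffled once & Arbitrary, $n\le2\sqrt K$ & $K^{-1/4}n^{-1/2}$ (Thm.~\ref{thm:main}) & Same (Thm.~\ref{thm:all})\\
Shuffled once & Arbitrary, $n\ge2\sqrt K$ & $K^{-1/8}n^{-1/2}$ (Thm.~\ref{thm:main}) & $K^{-1/4}n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

The idea of the upper bound is as follows.
By Theorem~\ref{thm:narrow}, the iterates produced with a constant learning rate can be poor.
We show that they are nevertheless close to good points.
When there are few passes, such a point is the average of the iterate over all rearrangements of about $\sqrt K$ random positions of the order.
The algorithm never computes this point.
The steps with the small learning rate compete with it, and they need no randomness to do so.

Several ingredients have predecessors.
The analysis in \cite{klms} rests on the stability of subgradient steps \cite{bfgt}; our Lemma~\ref{lem:var} is a version of such a stability bound for sets of positions.
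That random resampling makes individual influences small is a principle from the analysis of Boolean functions \cite{odonnell}.
Using smaller steps to remove a perturbation resembles the localization method of \cite{fkt}, which needs fresh data in each phase.
Our lower bounds use the maximum function of \cite{ny} to generate orthogonal steps, as in \cite{bfgt}.
They record the data in the iterate, as in \cite{livni,vkl}.
The bounds in those two papers concern the loss on unseen data, whereas here every function is visited in every pass.
Slowly turning constraints, which move a point with little loss of norm, are known from the theory of products of projections \cite{km}.

The paper proceeds as follows.
Section~\ref{sec:prelim} states the problem.
Section~\ref{sec:method} describes the proposed rule and proves its basic inequalities.
Section~\ref{sec:analys} proves the convergence rates.
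Section~\ref{sec:lower} constructs the test problems for the lower bounds.
Section~\ref{sec:conclu} gives the conclusions.

\section{Mathematical Preliminaries}\label{sec:prelim}
We equip $\real^N$ with the Euclidean inner product $\ip{\cdot,\cdot}$ and norm $\norm{\cdot}$.
The subdifferential of a convex function $f$ at $x$ is $\partial f(x)$.
The metric projection onto a nonempty, closed convex set $C$ is $P_C$, and it satisfies $\norm{P_C(x)-u}\le\norm{x-u}$ for $u\in C$.
We write $[K]:=\{1,\dots,K\}$ and $s_+:=\max\{s,0\}$.
The positive part of a vector is taken coordinatewise.

\subsection{Main Problem}
Let $K\ge4$, let $f_i:\real^N\to\real$ $(i\in[K])$ be convex, and let $C\subset\real^N$ be nonempty, closed, and convex.
The problem is to
\begin{equation}\label{eq:main}
\text{minimize }f(x):=\frac1K\sum_{i=1}^Kf_i(x)\quad\text{subject to }x\in C.
\end{equation}
This is the problem of \cite{source,ism} with the objective divided by $K$.
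We are given an initial point $x_0\in C$ and constants $M,R>0$ with the following properties.

\begin{assum}[Bounded Subgradients]\label{as:M}
$\norm g\le M$ for all $i\in[K]$, $x\in C$, and $g\in\partial f_i(x)$.
\end{assum}
\begin{assum}[Distance to a Solution]\label{as:R}
Problem~\eqref{eq:main} has a solution $x^\star$ with $\norm{x_0-x^\star}\le R$.
\end{assum}
We put $f^\star:=f(x^\star)$.
Assumption~\ref{as:M} implies that each $f_i$ is $M$-Lipschitz on $C$.

\section{Proposed Algorithm and its Fundamental Properties}\label{sec:method}
\subsection{Incremental Subgradient Algorithm}
An \emph{order} is a permutation $\pi$ of $[K]$, where $\pi(a)$ is the index of the function at \emph{position} $a$.
Step $t=0,1,\dots$ visits the position $a_t:=(t\bmod K)+1$ and the index $i_t:=\pi(a_t)$.
Any $K$ consecutive steps visit every function once.
Algorithm~\ref{alg:ism} is the incremental algorithm of \cite{source}, written with a single step counter.

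\begin{algorithm}
\caption{Incremental Subgradient Algorithm with the Order $\pi$}\label{alg:ism}
\begin{algorithmic}[1]
\For{$t=0,1,\dots,Kn-1$}
\State{$g_t\in\partial f_{i_t}(x_t)$.}\label{line:g}
\State{Choose $\lambda_t\ge0$.}\label{line:step}\Comment{By a line search or any other rule}
\State{$x_{t+1}:=P_C(x_t-\lambda_tg_t)$.}
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{subgradient selection} is any rule that determines $g_t$ in Step~\ref{line:g} from $\pi$ and the run up to $x_t$.
It is a \emph{fixed oracle} if $g_t$ is a function of $i_t$ and $x_t$ only.
Our upper bounds hold for every selection.

Algorithm~\ref{alg:drop} is the proposed implementation of Step~\ref{line:step}.

\begin{algorithm}
\caption{Single-Drop Rule}\label{alg:drop}
\begin{algorithmic}[1]
\Require{An even number of passes $n=2m$ and a step-range $[\ld,\lu]\subset(0,\infty)$.}
\State{Draw $\pi$ uniformly at random.}
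\State{Draw $\tau\in\{0,1,\dots,Km-1\}$ uniformly and independently of $\pi$.}
\State{Run Algorithm~\ref{alg:ism} with $\lambda_t:=\lu$ for $t<\tau$ and $\lambda_t:=\ld$ for $t\ge\tau$.}
\State{Return $\hat x:=\frac1m\sum_{k=0}^{m-1}x_{\tau+kK}$.}
\end{algorithmic}
\end{algorithm}

Dividing the functions by $M$ and multiplying the learning rates by $M$ leaves the iterates unchanged.
We therefore assume $M=1$ in Lemmas~\ref{lem:basic}--\ref{lem:many}.
The first lemma is classical \cite{source,ism}.

\begin{lem}[Basic Inequalities]\label{lem:basic}
For all $u\in C$,
\begin{equation}\label{eq:one}
\norm{x_{t+1}-u}^2\le\norm{x_t-u}^2-2\lambda_t\bigl(f_{i_t}(x_t)-f_{i_t}(u)\bigr)+\lambda_t^2.
\end{equation}
Moreover, every run of Algorithm~\ref{alg:drop} satisfies, for all $u\in C$,
\begin{equation}\label{eq:second}
f(\hat x)\le f(u)+\frac{\norm{x_\tau-u}^2}{2\ld Km}+\frac{\ld K}{2}.
\end{equation}
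\end{lem}
\begin{proof}
Expanding $\norm{x_t-\lambda_tg_t-u}^2$ and using the subgradient inequality gives \eqref{eq:one}.
For $s\ge\tau$ and $0\le j<K$, we have $f_i(x_{s+j})\ge f_i(x_s)-j\ld$.
Summing \eqref{eq:one} over $K$ steps thus yields
\[
\norm{x_{s+K}-u}^2\le\norm{x_s-u}^2-2\ld K\bigl(f(x_s)-f(u)\bigr)+\ld^2K^2.
\]
We sum this over $s=\tau+kK$ $(0\le k<m)$ and use the convexity of $f$.
\end{proof}

Since \eqref{eq:second} holds for every run, $u$ may depend on $\pi$ and $\tau$.
It remains to find a point near $x_\tau$ at which $f$ is small.

\subsection{Averages over Rearranged Orders}
In Lemmas~\ref{lem:var}, \ref{lem:few}, and \ref{lem:many}, $x_t=x_t(\pi)$ $(t\ge0)$ denotes the run with a constant learning rate $\eta>0$ and a uniformly random order.
For $\eta=\lu$, it agrees with Algorithm~\ref{alg:drop} up to and including $x_\tau$.
We put
\[
\varphi_t:=\E f_{i_t}(x_t).
\]

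For a set $S\subset[K]$ of positions, let $(\Pi_Sx_t)(\pi)$ be the average of $x_t(\pi\circ\sigma)$ over all permutations $\sigma$ that fix every position outside $S$.
This point belongs to $C$.
We define
\[
V_t(S):=\E\norm{x_t-\Pi_Sx_t}^2,
\]
so that $V_0(S)=0$.
In the space of maps from orders to $\real^N$, the operator $\Pi_S$ is the orthogonal projection onto the maps that are invariant under these $\sigma$.
Its range shrinks as $S$ grows.
Hence,
\begin{equation}\label{eq:pyth}
\E\norm{\Pi_{S'}x_t-\Pi_Sx_t}^2=V_t(S')-V_t(S)\qquad(S\subset S').
\end{equation}
In particular, $V_t$ is a nondecreasing set function.
We abbreviate $S\cup\{a\}$ and $S\setminus\{a\}$ to $S+a$ and $S-a$.

\begin{lem}[Growth of the Partial Variances]\label{lem:var}
For all $t$ and $S\subset[K]$,
\begin{align}
\E f_{i_t}(\Pi_Sx_t)&\le\varphi_t+\sqrt{V_t(S)-V_t(S-a_t)},\label{eq:jensen}\\
V_{t+1}(S)&\le V_t(S)+c_t(S),\label{eq:growth}
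\end{align}
where $c_t(S):=\eta^2+2\eta\sqrt{V_t(S)-V_t(S-a_t)}$.
\end{lem}
\begin{proof}
Rearranging the positions in $S-a_t$ does not change $i_t$.
Jensen's inequality therefore gives $\E f_{i_t}(\Pi_{S-a_t}x_t)\le\varphi_t$.
The Lipschitz property and \eqref{eq:pyth} now give \eqref{eq:jensen}.

Since $\Pi_Sx_t$ lies in the range of $\Pi_S$, we have $V_{t+1}(S)\le\E\norm{x_{t+1}-\Pi_Sx_t}^2$.
By \eqref{eq:one} with $u=\Pi_Sx_t$, the right side is at most
\[
V_t(S)+2\eta\bigl(\E f_{i_t}(\Pi_Sx_t)-\varphi_t\bigr)+\eta^2.
\]
Inequality~\eqref{eq:jensen} then gives \eqref{eq:growth}.
\end{proof}

We apply Lemma~\ref{lem:var} to a random set whose distribution changes little when a random position is added.
Let $\beta:=\sqrt K$, so that $2\le\beta\le K$.
Draw $q\in(0,1)$ with the density $\beta(1-q)^{\beta-1}$.
Given $q$, let $B$ contain each position independently with probability $q$.
Let $b$ be a uniformly random position, independent of $B$.
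Both are independent of $\pi$ and $\tau$, and they occur only in the analysis.

\begin{lem}[Properties of the Random Set]\label{lem:set}
For every nonnegative set function $F$,
\begin{equation}\label{eq:add}
\E F(B+b)\le\Bigl(1+\frac\beta K\Bigr)\E F(B).
\end{equation}
For every nondecreasing set function $V$ and every position $a$,
\begin{equation}\label{eq:remove}
\E\sqrt{V(B)-V(B-a)}\le\frac2\beta\sqrt{\E[V(B+a)-V(B)]}.
\end{equation}
\end{lem}
\begin{proof}
A given set of size $s$ equals $B$ with probability
\[
p_s:=\beta\int_0^1q^s(1-q)^{K-s+\beta-1}\,dq,
\]
and $p_{s-1}=p_s(K-s+\beta)/s$ for $s\ge1$.
A nonempty set of size $s$ thus equals $B+b$ with probability $(s/K)(p_s+p_{s-1})=(1+\beta/K)p_s$.
This proves \eqref{eq:add}.

If $a\notin S$, the conditional probability of $B=S+a$ given $q$ is $q/(1-q)$ times that of $B=S$.
The left side of \eqref{eq:remove} is therefore equal to
\[
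\E\Bigl[\frac q{1-q}\,\mathbf 1_{\{a\notin B\}}\sqrt{V(B+a)-V(B)}\Bigr].
\]
The Cauchy--Schwarz inequality gives \eqref{eq:remove}, because
\[
\E\Bigl[\frac{q^2}{(1-q)^2}\mathbf 1_{\{a\notin B\}}\Bigr]=\E\frac{q^2}{1-q}=\frac2{\beta^2-1}\le\frac4{\beta^2}.\qedhere
\]
\end{proof}

\section{Convergence Analysis}\label{sec:analys}
\subsection{Good Points near the Iterates}
The following lemma is the main step of the analysis.

\begin{lem}[At Most $\sqrt K$ Passes]\label{lem:few}
Let $1\le m\le\sqrt K$, $T:=Km$, and $u_t:=\Pi_Bx_t$.
Then
\begin{gather}
\E\norm{x_t-u_t}^2\le53\eta^2T\qquad(0\le t\le T),\label{eq:near}\\
\frac1T\sum_{t<T}\E f(u_t)-f^\star\le\frac{R^2}{2\eta T}+74\eta\sqrt K.\label{eq:good}
\end{gather}
\end{lem}
\begin{proof}
Put
\begin{gather*}
W_t:=\E V_t(B),\qquad J_t:=\E[V_t(B+a_t)-V_t(B)],\\
\xi^2:=\frac1T\sum_{t<T}J_t,\qquad\Gamma:=\sum_{t<T}\E c_t(B).
\end{gather*}
Here $W_t=\E\norm{x_t-u_t}^2$, and $J_t$ measures how much $u_t$ depends on the function about to be visited.
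Inequalities \eqref{eq:growth} and \eqref{eq:remove}, with the Cauchy--Schwarz inequality, give
\begin{equation}\label{eq:Gamma}
W_t\le\Gamma\le T\Bigl(\eta^2+\frac{4\eta\xi}{\beta}\Bigr)\qquad(t\le T).
\end{equation}

First, we bound $\xi$ in terms of $\Gamma$.
Consider the pass that begins at step $s\in\{0,K,\dots,T-K\}$.
Let $F_s(S):=\sum_{r=s}^{s+K-1}c_r(S)$ and $\Gamma_s:=\E F_s(B)$.
For $s\le t<s+K$, inequality~\eqref{eq:growth} gives
\[
V_t(B+a_t)\le V_s(B+a_t)+F_s(B+a_t),\qquad W_t\ge W_{s+K}-\Gamma_s.
\]
During the pass, $a_t$ runs through all positions.
Averaging over $t$ and applying \eqref{eq:add} to $V_s+F_s$, we obtain
\[
\frac1K\sum_{t=s}^{s+K-1}J_t\le\Bigl(1+\frac\beta K\Bigr)(W_s+\Gamma_s)-W_{s+K}+\Gamma_s.
\]
We sum over the $m$ passes.
The differences $W_s-W_{s+K}$ add up to $-W_T\le0$.
Also, $\sum_s\Gamma_s=\Gamma$, and $W_s+\Gamma_s\le\Gamma$ by \eqref{eq:growth}.
Since $m\beta\le K$,
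\[
m\xi^2\le2\Gamma+\frac{m\beta}K\Gamma\le3\Gamma.
\]
With \eqref{eq:Gamma} and $K=\beta^2$, this gives $\xi^2\le3\beta^2\eta^2+12\beta\eta\xi$.
Hence $\xi\le13\beta\eta$ and $\Gamma\le53\eta^2T$, which proves \eqref{eq:near}.

Next, we compare $\E f(u_t)$ with $\varphi_t$.
Since $b$ is uniform, $\E f(u_t)=\E f_{\pi(b)}(\Pi_Bx_t)$.
Fix $B$ and $b$ for the moment, and write $a:=a_t$, $S:=B+b$, and
\[
D_1:=V_t(S)-V_t(B),\quad D_2:=V_t(S+a)-V_t(S),\quad D_3:=V_t(S)-V_t(S-a).
\]
The point $\Pi_{S+a}x_t$ is unchanged when the positions $a$ and $b$ are exchanged.
Using \eqref{eq:pyth}, this symmetry, and \eqref{eq:jensen} in turn, we find
\begin{align*}
\E_\pi f_{\pi(b)}(\Pi_Bx_t)
&\le\E_\pi f_{\pi(b)}(\Pi_{S+a}x_t)+\sqrt{D_1+D_2}\\
&=\E_\pi f_{\pi(a)}(\Pi_{S+a}x_t)+\sqrt{D_1+D_2}\\
&\le\varphi_t+\sqrt{D_2+D_3}+\sqrt{D_1+D_2}.
\end{align*}
We now average over $B$ and $b$.
Lemma~\ref{lem:set} and $1+\beta/K\le2$ give
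\[
\E D_1\le\frac\beta KW_t\le53\eta^2K,\qquad\E D_2\le2J_t,\qquad\E\sqrt{D_3}\le\frac4\beta\sqrt{J_t}\le2\sqrt{J_t}.
\]
Consequently, $\E f(u_t)\le\varphi_t+8\eta\sqrt K+5\sqrt{J_t}$.
The average of the last two terms over $t<T$ is at most $8\eta\sqrt K+5\xi\le73\eta\sqrt K$.

Finally, summing \eqref{eq:one} with $u=x^\star$ over the $m$ passes gives
\[
\frac1T\sum_{t<T}\varphi_t-f^\star\le\frac{R^2}{2\eta T}+\frac\eta2.
\]
This proves \eqref{eq:good}.
\end{proof}

For longer runs, we average over the whole order and also over one cycle.

\begin{lem}[At Least $\sqrt K$ Passes]\label{lem:many}
Let $m\ge\sqrt K$, $T:=Km$, $\mu_t:=\E x_t$, and $u_t:=\frac1K\sum_{j=0}^{K-1}\mu_{t+j}$.
Then
\[
\frac1T\sum_{t<T}\E\norm{x_t-u_t}^2\le6\eta^2T\sqrt K,\qquad
\frac1T\sum_{t<T}f(u_t)-f^\star\le\frac{R^2}{\eta T}+3\eta\sqrt K.
\]
\end{lem}
\begin{proof}
Let $A_t:=\frac1K\sum_{j=0}^{K-1}\varphi_{t+j}$.
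By \eqref{eq:one}, every nonrandom $u\in C$ satisfies
\begin{equation}\label{eq:window}
\E\norm{x_{t+K}-u}^2\le\E\norm{x_t-u}^2-2\eta K(A_t-f(u))+\eta^2K.
\end{equation}

First, we bound $f(u_t)$.
Fix $t$, choose $p_i\in\partial f_i(u_t)$, and let $\bar p$ be the mean of these nonrandom vectors.
The sums $Z_j:=\sum_{l<j}(p_{i_{t+l}}-\bar p)$ satisfy $Z_0=Z_K=0$.
The vectors $p_i-\bar p$ sum to zero, so distinct terms of $Z_j$ have a nonpositive expected inner product.
Hence $\E\norm{Z_j}^2\le j$.
The subgradient inequality, the definition of $u_t$, and summation by parts give
\begin{align*}
K(A_t-f(u_t))&\ge\E\sum_{j=0}^{K-1}\ip{p_{i_{t+j}}-\bar p,\,x_{t+j}-u_t}\\
&=-\E\sum_{j=1}^{K-1}\ip{Z_j,\,x_{t+j}-x_{t+j-1}}\ge-\eta K^{3/2}.
\end{align*}
Thus,
\begin{equation}\label{eq:mean}
f(u_t)\le A_t+\eta\sqrt K.
\end{equation}
We sum \eqref{eq:window} with $u=x^\star$ over $t<T$, and use $\norm{x_t-x^\star}\le R+\eta K$ for $t<K$.
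The result is
\[
\frac1T\sum_{t<T}A_t-f^\star\le\frac{(R+\eta K)^2}{2\eta T}+\frac\eta2\le\frac{R^2}{\eta T}+\frac{\eta K}m+\frac\eta2.
\]
Together with \eqref{eq:mean} and $m\ge\sqrt K$, this proves the second assertion.

Next, we bound $V_t:=\E\norm{x_t-\mu_t}^2$.
Inequality~\eqref{eq:window} with $u=u_t$ and \eqref{eq:mean} imply
\begin{equation}\label{eq:varstep}
V_{t+K}-V_t\le\norm{\mu_t-u_t}^2-\norm{\mu_{t+K}-u_t}^2+3\eta^2K^{3/2}.
\end{equation}
The difference of the two squared norms is affine in $u_t$, so it equals
\[
\frac1K\sum_{j=0}^{K-1}\bigl(\norm{\mu_t-\mu_{t+j}}^2-\norm{\mu_{t+K}-\mu_{t+j}}^2\bigr)
\le\frac1K\sum_{j=1}^{K-1}\bigl(d_j(t)-d_j(t+K-j)\bigr),
\]
where $d_j(t):=\norm{\mu_{t+j}-\mu_t}^2\le\eta^2K^2$.
The sum of the right side over $t=0,\dots,s-1$ telescopes and is at most $\eta^2K^3$, for every $s$.
Moreover, $V_t\le\eta^2K^2$ for $t<K$.
Summing \eqref{eq:varstep} therefore gives
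\[
\frac1K\sum_{t=s}^{s+K-1}V_t\le2\eta^2K^2+3\eta^2T\sqrt K\qquad(0\le s\le T).
\]
Finally, $\E\norm{x_t-u_t}^2\le V_t+\eta^2K^2$ and $K^2\le T\sqrt K$.
This proves the first assertion.
\end{proof}

\subsection{Convergence Rates}
We can now state and prove our main result.

\begin{thm}[Main Theorem]\label{thm:main}
Suppose that Assumptions~\ref{as:M} and \ref{as:R} hold, $K\ge4$, and $n\ge2$ is even.
For every subgradient selection, the output of Algorithm~\ref{alg:drop} satisfies the following.
\begin{enumerate}
\item[(a)] If $n\le2\sqrt K$, $\lu:=R/(10MK^{3/4}\sqrt n)$, and $\ld:=\lu/\sqrt K$, then
\[
\E f(\hat x)-f^\star\le\frac{21MR}{K^{1/4}\sqrt n}.
\]
\item[(b)] If $n\ge2\sqrt K$, $\lu:=R/(2MK^{7/8}\sqrt n)$, and $\ld:=\lu/K^{1/4}$, then
\[
\E f(\hat x)-f^\star\le\frac{8MR}{K^{1/8}\sqrt n}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
We may assume $M=1$.
Put $\eta:=\lu$ and $T:=Km=Kn/2$.
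We apply \eqref{eq:second} with $u=u_\tau$ and take expectations.
In case (a), Lemma~\ref{lem:few} gives
\[
\E f(\hat x)-f^\star\le\frac{R^2}{\eta Kn}+74\eta\sqrt K+\frac{53\eta^2}{2\ld}+\frac{\ld K}2
=\frac{R^2}{\eta Kn}+101\eta\sqrt K.
\]
In case (b), Lemma~\ref{lem:many} gives
\[
\E f(\hat x)-f^\star\le\frac{2R^2}{\eta Kn}+3\eta\sqrt K+\frac{3\eta^2\sqrt K}{\ld}+\frac{\ld K}2
\le\frac{2R^2}{\eta Kn}+7\eta K^{3/4}.
\]
Substituting the values of $\eta$ completes the proof.
\end{proof}

For $2\sqrt K\le n\le K^{3/4}$, it is at least as good, up to a constant, to apply (a) with only $2\lfloor\sqrt K\rfloor$ passes.
The expected error is then $O(MR/\sqrt K)$.

\section{Worst-Case Test Problems}\label{sec:lower}
In this section, $n\ge1$ is arbitrary, $T:=Kn$, and $\Lambda_t:=\sum_{s<t}\lambda_s$.
Let $L:=\lfloor K/2\rfloor$, so that $L\ge K/3$ and $L\ge2$.
The first $L$ steps of a pass form its \emph{head}, and the remaining steps form its \emph{tail}.

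\subsection{A Problem that Recognizes the Order}
Let $\Omega$ be the set of sequences $\omega=(\omega_1,\dots,\omega_L)$ of distinct elements of $[K]$.
Our test problems have one block of variables for each $\omega\in\Omega$, so their dimension is at least exponential in $K$.

\begin{prob}[Test Problem]\label{prob:test}
Let $\varepsilon\in(0,1]$, and let $\psi_i^\omega$ $(i\in[K],\ \omega\in\Omega)$ be convex, $2$-Lipschitz functions with $\psi_i^\omega(0)=0$.
For $x=(w,r,(x^\omega)_{\omega\in\Omega})$ with $w\in\real$ and $r\in\real^{K\times L}$, put
\[
f_i(x):=\varepsilon(1-w)_++\max_{j\in[L]}(-r_{ij})_++\max_{\omega\in\Omega}\bigl(\psi_i^\omega(x^\omega)\bigr)_+,
\]
and let $C$ be the whole space.
\end{prob}

The three terms depend on disjoint variables, so Assumption~\ref{as:M} holds with $M=3$.
The optimal value is $0$, attained at the point with $w=1$ and all other variables zero.
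We start from $x_0=0$ unless stated otherwise, so that $R=1$.
Replacing $f_i(x)$ by $(MR/3)f_i(x/R)$ gives arbitrary $M$ and $R$, and only rescales the learning rates.

To \emph{run block $\omega$} means to return the vector with the following entries:
\begin{itemize}
\item $-\varepsilon$ in the coordinate $w$ if $w<1$, and $0$ otherwise;
\item a specified subgradient of $\psi_i^\omega$ at $x^\omega$ in block $\omega$;
\item $0$ in all other coordinates.
\end{itemize}
This vector lies in $\partial f_i(x)$ whenever $r\ge0$, the other blocks are zero, and $\psi_i^\omega(x^\omega)\ge0$.
The first two conditions are preserved by such a step.

We will run the block $\omega=(\pi(1),\dots,\pi(L))$.
A selection that depends on $\pi$ can do so from the start.
A fixed oracle can do so from step $L$ on, provided that $\lambda_0,\dots,\lambda_{L-1}>0$, as follows.
Suppose that all blocks are zero, that $r\ge0$ has $j<L$ positive entries, and that row $i$ of $r$ is zero.
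Then the oracle returns the subgradient with the above entry for $w$, the entry $-1$ for $r_{i,j+1}$, and zeros elsewhere.
After the first head, the positive entries of $r$ are exactly $r_{\pi(j),j}$ $(j\in[L])$.
From then on, the oracle reads $\omega$ from $r$ and runs block $\omega$.
At points where these instructions do not produce a subgradient, it returns an arbitrary one.
We call this the \emph{recording oracle}.

With either selection, the run from $x_0=0$ satisfies
\begin{equation}\label{eq:slow}
w_t\le\varepsilon\Lambda_t.
\end{equation}
A small error thus requires a large $\Lambda_t$.
We choose the functions $\psi_i^\omega$ so that the running block accumulates an error proportional to $\Lambda_t$.

\subsection{Arbitrary Line Searches}

\begin{thm}[Lower Bounds for All Learning Rates]\label{thm:all}
Let $K\ge4$, $n\ge1$, and $M,R>0$.
In each of the following cases, there is an unconstrained problem satisfying Assumptions~\ref{as:M} and \ref{as:R} on which Algorithm~\ref{alg:ism} has the stated property.
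\begin{enumerate}
\item[(a)] For a subgradient selection that depends on the order, all orders, all $\lambda_t\ge0$, and all $x\in\operatorname{conv}\{x_0,\dots,x_T\}$,
\[
f(x)-f^\star\ge\frac{MR}{33K^{1/4}\sqrt n}.
\]
\item[(b)] Let $\kappa\ge1$ be given.
For a fixed oracle, all orders, all $\lambda_t\ge0$ with $0<\max_{t<K}\lambda_t\le\kappa\min_{t<K}\lambda_t$, and all $x\in\operatorname{conv}\{x_K,\dots,x_T\}$,
\[
f(x)-f^\star\ge\frac{MR}{33\sqrt{1+\kappa}\,K^{1/4}\sqrt n}.
\]
\item[(c)] Let the order be prescribed.
For a fixed oracle, all $\lambda_t\ge0$, and all $x\in\operatorname{conv}\{x_0,\dots,x_T\}$,
\[
f(x)-f^\star\ge\frac{MR}{243\sqrt n}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Let $\theta:=1/(9\sqrt n)$.
Each block of Problem~\ref{prob:test} consists of $y=(y^+,y^-)\in\real^T\times\real^T$ and $z\in\real$.
Put $\sigma:=+1$ if $i$ occurs in $\omega$ and $\sigma:=-1$ otherwise, and define
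\[
\psi_i^\omega(y,z):=\bigl(\theta\norm{(y^{-\sigma})_+}+\sigma z\bigr)_++\max_{j\in[T]}(-y_j^\sigma)_+.
\]
This function is nonnegative, convex, and $2$-Lipschitz.
From now on, $y$ and $z$ refer to the running block.
Thus $\sigma=+1$ in each head and $\sigma=-1$ in each tail.
Each sign belongs to at least $K/3$ indices.
Hence, for every vector $u\ge0$ with $\norm u\le1$ and every point $x$,
\begin{equation}\label{eq:minorant}
f(x)\ge\varepsilon(1-w)+\frac\theta3\norm{y_+}\ge\varepsilon(1-w)+\frac\theta3\ip{u,y}.
\end{equation}

We specify the subgradient of $\psi_i^\omega$ term by term.
For the second term, we take $-1$ in the first minimal coordinate of $y^\sigma$ and zeros elsewhere.
This is valid because $y^\sigma$ always has a coordinate that has never been changed and equals zero.
For the first term, we take zero unless the term is positive, in which case we call the step \emph{active}.
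In an active step, we take $\sigma$ for $z$ and $\theta(y^{-\sigma})_+/\norm{(y^{-\sigma})_+}$ for $y^{-\sigma}$, with $0/0:=0$.

Every step that runs the block thus adds $\lambda_t$ to one coordinate of $y^\sigma$.
An active step also subtracts $\sigma\lambda_t$ from $z$, and subtracts a nonnegative vector of norm at most $\theta\lambda_t$ from $y^{-\sigma}$.
Let $p_t$ be $y_0$ plus all the additions made before step $t$, where $y_0\ge0$ in all three cases.
Let $Q_t$ be the length of the path of $z$ up to time $t$.
Then $p_t\ge0$ is coordinatewise nondecreasing in $t$, and
\begin{equation}\label{eq:drain}
y_t\le p_t,\qquad\norm{p_t-y_t}\le\theta Q_t.
\end{equation}

Next, we bound $Q_t$.
Number the heads and tails consecutively as \emph{segments} $k=1,\dots,2n$.
Let $p^{(k)}$ be the value of $p_t$ at the beginning of segment $k$, and let $k(t)$ be the last segment that begins at or before time $t$.
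Let $\ell_k$ be the learning rate of the last active step of segment $k$, if there is one.
Let $H_t$ be the set of segments whose last active step comes before step $t$.

Within segment $k$, the vector $y^{-\sigma}$ can only decrease.
An active step therefore requires $-\sigma z<\theta\norm{p^{(k)}}$, and it increases $-\sigma z$.
Hence the upward variation of $|z|$ in this segment is at most $\theta\norm{p^{(k)}}$ before its last active step, and at most $\theta\norm{p^{(k)}}+\ell_k$ afterward.
Since $z_0=0$, the length of the path is at most twice the upward variation of $|z|$.
Thus,
\begin{equation}\label{eq:path}
Q_t\le2\theta\sum_{k\le k(t)}\norm{p^{(k)}}+2\sum_{k\in H_t}\ell_k.
\end{equation}

We now choose $u$, which may depend on the whole run.
Let $\chi$ be the indicator vector of the at most $2n$ coordinates that receive an addition in the last active step of some segment.
For a unit vector $u_0\ge0$, put
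\[
u:=\frac13\Bigl(u_0+\frac1{2n}\sum_{k=1}^{2n}\frac{p^{(k)}}{\norm{p^{(k)}}}+\frac\chi{\sqrt{2n}}\Bigr).
\]
Then $u\ge0$ and $\norm u\le1$.
The monotonicity of $p_t$ gives
\[
\ip{u,p_t}\ge\frac13\ip{u_0,p_t}+\frac1{6n}\sum_{k\le k(t)}\norm{p^{(k)}}+\frac1{3\sqrt{2n}}\sum_{k\in H_t}\ell_k.
\]
Since $2\theta^2\le1/(6n)$ and $2\theta\le1/(3\sqrt{2n})$, inequalities \eqref{eq:drain} and \eqref{eq:path} imply
\begin{equation}\label{eq:kept}
\ip{u,y_t}\ge\frac13\ip{u_0,p_t}\qquad(0\le t\le T).
\end{equation}
The right side of \eqref{eq:minorant} is affine in $x$, so it suffices to bound it at the iterates.

(a) Run the block from the start, and let all entries of $u_0$ equal $1/\sqrt{2T}$.
Then $\ip{u_0,p_t}=\Lambda_t/\sqrt{2T}$.
By \eqref{eq:slow} and \eqref{eq:kept}, the right side of \eqref{eq:minorant} at $x_t$ is at least
\[
\varepsilon+\Lambda_t\Bigl(\frac\theta{9\sqrt{2T}}-\varepsilon^2\Bigr).
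\]
For $\varepsilon:=1/(11K^{1/4}\sqrt n)$, this is at least $\varepsilon$.

(b) Use the recording oracle and the same $u_0$.
For $t\ge K$, we have $\ip{u_0,p_t}=(\Lambda_t-\Lambda_L)/\sqrt{2T}$ and $\Lambda_L\le\kappa(\Lambda_t-\Lambda_L)$.
The argument for (a) applies with $\varepsilon$ divided by $\sqrt{1+\kappa}$.

(c) The block is known in advance, so a fixed oracle can run it from the start.
Let $x_0$ have $w=1$, the first coordinate of $y^+$ equal to $1$, and all other variables zero.
Then $R=1$ is still valid.
With $u_0:=y_0$, the right side of \eqref{eq:minorant} is at least $\theta/9=1/(81\sqrt n)$ at every iterate.

Multiplying the three bounds by $MR/3$ completes the proof.
\end{proof}

Theorems~\ref{thm:main}(a) and \ref{thm:all}(a) determine the best guarantee over all learning rate rules, in the worst case over problems and selections.
For even $n\le2\sqrt K$, it lies between $1/33$ and $21$ times $MRK^{-1/4}n^{-1/2}$.
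For $n\ge4$, the same order is optimal in the setting of Theorem~\ref{thm:all}(b) with fixed $\kappa$.
Indeed, conditioning Algorithm~\ref{alg:drop} on $\tau\ge K$ puts it in that setting and at most doubles its expected error.

\subsection{Line Searches in a Step-Range of Bounded Ratio}
The next theorem shows that the drop cannot be replaced by a line search in one step-range of bounded ratio.
The case $\kappa=1$ is that of a constant learning rate.

\begin{thm}[Lower Bound for a Bounded Ratio]\label{thm:narrow}
Let $K\ge4$, $n\ge1$, $M,R>0$, and $\kappa\ge1$.
There is an unconstrained problem satisfying Assumptions~\ref{as:M} and \ref{as:R}, with a fixed oracle, on which Algorithm~\ref{alg:ism} has the following property.
For all orders, all $\eta>0$, all $\lambda_t\in[\eta/\kappa,\eta]$, and all $x\in\operatorname{conv}\{x_K,\dots,x_T\}$,
\[
f(x)-f^\star\ge\frac{MR}{255\kappa}\min\bigl\{(Kn)^{-1/4},\,n^{-1/2}\bigr\}.
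\]
\end{thm}
\begin{proof}
Let $v^1,\dots,v^L\in\real^2$ be consecutive, equally spaced points on the unit circle, and let $v^a:=v^1$ for $a>L$.
Put
\[
\theta:=\frac1{200\kappa}\min\Bigl\{1,\frac K{\sqrt T}\Bigr\}.
\]
Each block of Problem~\ref{prob:test} consists of $y\in\real^T$, $h\in\real$, and $z\in\real^2$.
With $\bar y$ denoting the mean of the coordinates of $y$, define
\[
\psi_i^\omega(y,h,z):=
\begin{cases}
\norm{z-\theta hv^a}&\text{if }i=\omega_a,\\
\max_{j\in[T]}(\bar y-y_j)-h/(2\sqrt T)&\text{if $i$ does not occur in }\omega.
\end{cases}
\]
We use the recording oracle, and $y,h,z$ refer to the running block.
Since $\sum_{a\le L}v^a=0$, every point $x$ satisfies
\begin{equation}\label{eq:cone}
f(x)\ge\varepsilon(1-w)+\frac1K\sum_{a\le L}\ip{\theta hv^a-z,v^a}=\varepsilon(1-w)+\frac LK\theta h.
\end{equation}
We will show that the tails increase $h$, while the heads carry $z$ around a circle and hardly change $h$.

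Write $v_t:=v^{a_t}$.
This vector changes only after head steps, and then by at most $7/L$ in norm.
Let $\Lambda_t'$ be the sum of the learning rates of the tail steps before step $t$, and put
\[
e_t:=z_t-\theta h_tv_t,\qquad E:=\frac32\eta+\frac{\theta\eta K}{2\sqrt T}.
\]
We prove by induction that, for $L\le t\le T$,
\begin{equation}\label{eq:induct}
\frac{\Lambda_t'}{3\sqrt T}\le h_t\le\frac{\Lambda_t'}{\sqrt T},\qquad\norm{e_t}\le E.
\end{equation}

First, consider a tail step.
We take the gradient of the first maximizing affine piece of $\psi_i^\omega$.
The step adds $\lambda_t$ to one coordinate of $y$, subtracts $\lambda_t/T$ from all coordinates of $y$, and adds $\lambda_t/(2\sqrt T)$ to $h$.
Hence $\bar y$ remains zero.
There are fewer than $T$ tail steps, so the minimal coordinate of $y_t$ is $-\Lambda_t'/T$.
The value of $\psi_i^\omega$ is therefore $\Lambda_t'/T-h_t/(2\sqrt T)$.
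It is nonnegative by \eqref{eq:induct}, as is required for running the block.
For $L\le t\le K$, we have $z_t=0$ and $h_t=\Lambda_t'/(2\sqrt T)$, so \eqref{eq:induct} holds there.
During any tail, $\norm{e_t}$ increases by at most $\theta\eta K/(2\sqrt T)$.

Next, consider a head step with $t\ge K$.
Put $\nu:=e_t/\norm{e_t}$, or $\nu:=0$ if $e_t=0$.
We take the subgradient that gives
\begin{equation}\label{eq:headstep}
z_{t+1}=z_t-\lambda_t\nu,\qquad h_{t+1}=h_t+\lambda_t\theta\ip{\nu,v_t}.
\end{equation}
By \eqref{eq:induct}, $|h_{t+1}|\le2\eta\sqrt T$, and hence
\begin{equation}\label{eq:turn}
\theta|h_{t+1}|\norm{v_{t+1}-v_t}\le\frac{42\theta\eta\sqrt T}K\le\frac\eta{4\kappa}\le\frac{\lambda_t}4.
\end{equation}
It follows that
\[
\norm{e_{t+1}}\le\norm{e_t-\lambda_t\nu}+\theta^2\lambda_t+\frac{\lambda_t}4\le\max\Bigl\{\norm{e_t}-\frac\eta{2\kappa},\,\frac32\eta\Bigr\}.
\]
Since $E-L\eta/(2\kappa)\le3\eta/2$, each head ends with $\norm{e_t}\le3\eta/2$.
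Together with the estimate for the tails, this maintains the bound $\norm{e_t}\le E$.

To maintain the bounds on $h_t$, consider
\[
I_t:=h_t+\theta\ip{v_t,z_t}=(1+\theta^2)h_t+\theta\ip{v_t,e_t}.
\]
A tail step increases $I_t$ by $\lambda_t/(2\sqrt T)$.
The update \eqref{eq:headstep} preserves $h+\theta\ip{v_t,z}$.
A head step therefore changes $I_t$ by
\[
\theta\ip{v_{t+1}-v_t,z_{t+1}}=\theta\ip{v_{t+1}-v_t,e_{t+1}}+\frac{\theta^2h_{t+1}}2\norm{v_{t+1}-v_t}^2.
\]
By \eqref{eq:turn}, this is at most $(7\theta/L)(E+\eta/8)$ in absolute value.
Put $U:=\eta K/(\kappa\sqrt T)$.
The definition of $\theta$ gives $\theta\eta\le U/200$ and $\theta^2\kappa\le1/40000$, so $\theta(E+\eta/8)\le U/120$.

Now let $kK\le t\le(k+1)K$ with $k\ge1$.
By time $t$, at most $k$ heads have run the block, and at least $k$ tails are complete.
In particular, $\Lambda_t'\ge k\eta K/(2\kappa)$.
Therefore,
\[
\Bigl|(1+\theta^2)h_t-\frac{\Lambda_t'}{2\sqrt T}\Bigr|\le\frac{(7k+1)U}{120}\le\frac{kU}{15}\le\frac{2\Lambda_t'}{15\sqrt T}.
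\]
Since $\theta\le1/200$, this gives the bounds on $h_t$ and completes the induction.

For the same $t$, we have $\Lambda_t\le2k\eta K\le4\kappa\Lambda_t'$.
By \eqref{eq:slow} and \eqref{eq:induct}, the affine function on the right side of \eqref{eq:cone} is at least
\[
\varepsilon+\Lambda_t\Bigl(\frac\theta{36\kappa\sqrt T}-\varepsilon^2\Bigr)
=\varepsilon+\Lambda_t\Bigl(\frac{\min\{T^{-1/2},n^{-1}\}}{7200\kappa^2}-\varepsilon^2\Bigr)
\]
at each $x_t$ with $t\ge K$.
For $\varepsilon:=\min\{T^{-1/4},n^{-1/2}\}/(85\kappa)$, it is thus at least $\varepsilon$ on the convex hull of these iterates.
Multiplying by $MR/3$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclu}
We studied the incremental subgradient algorithm with a single shuffle and arbitrary learning rates.
One drop of the learning rate at a random step gives the expected error $O(K^{-1/4}n^{-1/2})$ for $n\le2\sqrt K$ and $O(K^{-1/8}n^{-1/2})$ for larger $n$.
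In the worst case over problems and subgradient selections, no line search improves on the first bound.
Within one step-range of bounded ratio, the slower bound \eqref{eq:old} is tight for the iterates after the first pass.
For a prescribed order, the classical rate $n^{-1/2}$ is tight for all learning rates.

Two questions remain open.
The first is whether $K^{-1/4}n^{-1/2}$ can be attained when $n$ is much larger than $\sqrt K$.
The second is how much can be gained against a fixed oracle by using very unequal learning rates within the first pass, a case that Theorem~\ref{thm:all}(b) excludes.

\end{document}
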